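\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\ov}{\bar v}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\title{\bf Quadratic Growth in Composite Convex Regularization:\\ A Sharp Dimension Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

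\begin{document}
\maketitle

\begin{quote}
{\small\noindent{\bf Abstract.} Nghia and Pham gave a tangent cone test for isolated calmness in least-squares problems with a regularizer $g(Kx)$, assuming that $g$ has quadratic growth at a multiplier. We show that, on any ball, every finite convex function on $\R^n$ can be written as $g(Kx)$, with $g$ convex on $\R^{3n+2}$, so that every subgradient has such a multiplier. For differentiable functions, $g$ can be chosen with quadratic growth everywhere. The dimension $3n+2$ is optimal for every $n$, and the corresponding statement for primal-dual quadratic growth fails in every dimension. Our representation also gives the smallest possible cone in the test, which determines exactly what the test can certify for a finite convex regularizer.}
\end{quote}

\section{Introduction}

A signal in $\R^n$ is often estimated from linear measurements $b\approx\Phi x$ by solving
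\begin{equation}\label{eq:P}
\min_{x\in\R^n}\quad \frac1{2\mu}\|\Phi x-b\|^2+h(x),\qquad h(x)=g(Kx),
\end{equation}
where $\mu>0$, $K$ is a linear operator into a Euclidean space $\YY$, and $g$ is convex. Let $S(b,\mu)$ be the solution set. The mapping $S$ is {\em isolated calm} at $(\bar b,\bar\mu)$ for $\ox\in S(\bar b,\bar\mu)$ if, for nearby parameters, all solutions near $\ox$ lie within $O(\|b-\bar b\|+|\mu-\bar\mu|)$ of $\ox$.

Put $\ov:=-\Phi^*(\Phi\ox-\bar b)/\bar\mu$ and let $\oy\in\partial g(K\ox)$ be a {\em multiplier}, that is, $K^*\oy=\ov$. Under a constraint qualification that is automatic for finite $g$, Nghia and Pham \cite[Theorem~4.3]{NP26} proved that isolated calmness implies
\begin{equation}\label{eq:N}
\Ker\Phi\cap K^{-1}\big(T_{\partial g^*(\oy)\cap\Img K}(K\ox)\big)=\{0\}.
\end{equation}
They also proved that, if $g$ has {\em quadratic growth} at $K\ox$ for $\oy$, isolated calmness follows from
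\begin{equation}\label{eq:S}
\Ker\Phi\cap K^{-1}\big(T_{\partial g^*(\oy)}(K\ox)\big)=\{0\}.
\end{equation}
The two conditions agree when $\partial g^*(\oy)$ is polyhedral or its relative interior meets $\Img K$. To treat the Lagrange system, they introduced {\em primal-dual} quadratic growth, which asks for quadratic growth of both $g$ and $g^*$.

The growth assumption and the test \eqref{eq:S} refer to the pair $(g,K)$, whereas $S$ depends only on $h$. One may therefore try to extend the theorem by writing the same regularizer in a better way. Which regularizers can be covered like this, how large must $\YY$ be, and what is the best test that results?

Earlier work treats the outer function as given. Quadratic growth passes to composite problems under polyhedrality or relative interior conditions \cite{DL18,ZS17}, and a nuclear norm example of Zhou and So \cite{ZS17} shows that it can be lost without them. These are the closest results that we know. Recent papers study Lipschitz stability of regularized least squares \cite{CHNS,SHN26}, isolated calmness of the equality constrained problem \cite{NPVV26}, and primal-dual error bounds \cite{LL26}. To our knowledge, neither a general representation theorem nor a sharp bound on $\dim\YY$ has been obtained before.

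{\bf Our Contribution.} The properties above are local, so we represent a finite convex function $h$ on an arbitrary ball.

Theorem~\ref{thm:main} writes $h=g\circ K$ on that ball with
\[
\dim\YY=3n+2,
\]
so that every subgradient of $h$ has a multiplier for which $g$ has quadratic growth. If $h$ is differentiable, $g$ has quadratic growth at every point of $\YY$ for every subgradient. Thus the growth assumption in \cite[Theorem~4.3]{NP26} excludes no finite convex regularizer. Our $g$ is built from a fractal surface and is not intended for computation.

Theorem~\ref{thm:lower} shows that $3n+2$ cannot be lowered for any $n$, even for a separable, strictly convex $h$ with Lipschitz gradient. By Theorem~\ref{thm:pd}, the same $h$ has no representation with primal-dual quadratic growth in any dimension. Hence the primal-dual condition does restrict the regularizer.

Our representation also minimizes the cone in \eqref{eq:S}, at all points simultaneously. Corollary~\ref{cor:reach} uses this to describe, in terms of $h$ alone, the solutions that the test can certify through some representation. Example~\ref{ex:strong} gives a strong solution that no representation certifies. Example~\ref{ex:nowhere} shows that \eqref{eq:N} cannot replace \eqref{eq:S} even for generic data and under primal-dual quadratic growth.

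\section{Preliminaries}

We write $d(z;F)$ for the distance from $z$ to $F$, $\ri F$ for the relative interior, and $r_+:=\max\{r,0\}$. For a closed convex set $F$ and $z\in F$, the tangent cone $T_F(z)$ is the closure of $\R_+(F-z)$. Equivalently, $w\in T_F(z)$ if and only if $d(z+tw;F)=o(t)$ as $t\downarrow0$.

Let $g:\YY\to\R\cup\{\infty\}$ be proper, l.s.c.\ and convex, with conjugate $g^*$. The set $\partial g^*(y)=(\partial g)^{-1}(y)$ is the {\em contact set} of $g$ with its supporting affine function of slope $y$. We say that $g$ has {\em quadratic growth} at $\bar z$ for $\oy\in\partial g(\bar z)$ if there is $c>0$ such that
\begin{equation}\label{eq:QG}
g(z)\ge g(\bar z)+\la\oy,z-\bar z\ra+c\,d(z;\partial g^*(\oy))^2\quad\text{for all $z$ near $\bar z$}.
\end{equation}
By \cite{AG08}, this is equivalent to the existence of $\kappa>0$ such that
\begin{equation}\label{eq:MS}
d(z;\partial g^*(\oy))\le\kappa\, d(\oy;\partial g(z))\quad\text{for all $z$ near $\bar z$}.
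\end{equation}
If $g^*$ also has quadratic growth at $\oy$ for $\bar z$, then $g$ has {\em primal-dual quadratic growth} there \cite[Definition~3.4]{NP26}. Either property holds {\em everywhere} if it holds at all points of the graph of $\partial g$.

Throughout, $n\ge1$ and $h:\R^n\to\R$ is convex. For $v\in\partial h(a)$, put
\[
D_v(x):=h(x)+h^*(v)-\la v,x\ra=h(x)-h(a)-\la v,x-a\ra .
\]
This function is convex and nonnegative, and it vanishes exactly where $v\in\partial h(x)$.

\begin{Definition}[Growth representations]\label{def:rep}
Let $\Omega\subset\R^n$ be an open ball. A {\em growth representation} of $h$ on $\Omega$ consists of a linear operator $K:\R^n\to\YY$ and a proper l.s.c.\ convex function $g$ on $\YY$ such that:
\begin{itemize}
\item[(a)] $g(Kx)=h(x)$ for all $x\in\Omega$;
\item[(b)] for all $a\in\Omega$ and $v\in\partial h(a)$, there is $y\in\partial g(Ka)$ with $K^*y=v$ such that $g$ has quadratic growth at $Ka$ for $y$.
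\end{itemize}
The representation is {\em primal-dual} if (b) holds with primal-dual quadratic growth.
\end{Definition}

The following two cones depend only on $h$:
\begin{align*}
\mathcal Q_h(a|v)&:=\big\{p\in\R^n\,\big|\ \exists\kappa>0:\ \la p,x-a\ra\le\kappa\sqrt{D_v(x)}\ \text{ for all $x$ near $a$}\big\},\\
\mathcal C_h(a|v)&:=\big\{w\in\R^n\,\big|\ \la p,w\ra\le0\ \text{ for all } p\in\mathcal Q_h(a|v)\big\}.
\end{align*}
The next observation refines an inclusion from the proof of \cite[Theorem~4.1]{NP26}.

\begin{Proposition}[A lower estimate for the cone in the test]\label{prop:cone}
Suppose that $g\circ K=h$ near $a$, that $y\in\partial g(Ka)$, and that $g$ has quadratic growth at $Ka$ for $y$. Then, with $v:=K^*y$,
\[
\mathcal C_h(a|v)\subset K^{-1}\big(T_{\partial g^*(y)}(Ka)\big).
\]
\end{Proposition}

\begin{proof}
The finite convex function $\varphi(x):=d(Kx;\partial g^*(y))$ vanishes at $a$. By \eqref{eq:QG}, $c\varphi^2\le D_v$ near $a$, so $\partial\varphi(a)\subset\mathcal Q_h(a|v)$. For $w\in\mathcal C_h(a|v)$ we get $\varphi'(a;w)=\max_{p\in\partial\varphi(a)}\la p,w\ra\le0$. Hence $d(Ka+tKw;\partial g^*(y))=o(t)$.
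\end{proof}

\section{Growth representations of convex functions}

The function $x^4$ lacks quadratic growth at $0$, but it is the restriction to $s=0$ of $(x^2-s)_+^2$, which has it. The contact set has been enlarged from a point to the region $s\ge x^2$. We shall do this for all subgradients $v$ at once, by attaching the region above $\sqrt{D_v}$ in a new direction $\gamma_v$. Convexity requires these directions to be far apart, and the first two lemmas provide them.

Fix a closed ball $B\subset\R^n$ of positive radius. The set $V:=\bigcup_{a\in B}\partial h(a)$ is compact. On $V$ we have $h^*(v)=\max_{x\in B}\{\la v,x\ra-h(x)\}$, so $D_v(x)$ is continuous in $(v,x)\in V\times B$. Fix $M>0$ with $D_v(x)\le M$ on this set.

The first lemma uses barycenters of exponentially tilted measures, a tool familiar from convex geometry and the entropic barrier \cite{BE19,K06}. We combine all temperatures in one map of Minty type \cite{M62}.

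\begin{Lemma}[Reparametrization of the subgradients]\label{lem:W}
For every $\beta\in(0,1)$ there are a continuous injection $W:V\to\R^n$ and $C>0$ such that
\[
D_v(x)-D_{v'}(x)\le C\,\|W(v)-W(v')\|^\beta\sqrt{D_v(x)}\quad\text{for all } v,v'\in V,\ x\in B.
\]
\end{Lemma}

\begin{proof}
For $\ve>0$, let $\pi_v$ be the probability measure on $B$ with density proportional to $e^{-D_v/\ve}$. Its barycenter $m_\ve(v)\in B$ is continuous in $v$. The function
\[
u:=\log\frac{d\pi_{v'}}{d\pi_v}=\frac{D_v-D_{v'}}{\ve}+\text{const}
\]
is affine with gradient $(v'-v)/\ve$. Put $\varphi:=\min\{u^2,1\}$. Since $r(e^r-1)\ge\frac12\min\{r^2,1\}$ for all real $r$,
\begin{equation}\label{eq:mono}
\la m_\ve(v')-m_\ve(v),v'-v\ra=\ve\int u(e^u-1)\,d\pi_v\ge\frac\ve2\int\varphi\,d\pi_v\ge0.
\end{equation}

Suppose that $x\in B$, $\delta:=D_v(x)-D_{v'}(x)>0$ and $D_v(x)\le\ve$. Then $\delta\le\ve$. Choose $a\in B$ with $D_v(a)=0$, so that $u(x)-u(a)\ge\delta/\ve$. For $p\in\{a,x\}$ and $\xi\in B$, convexity gives $D_v(\frac{\xi+p}2)\le D_v(\xi)+\ve$. Restricting the integral to $\frac12(B+p)\subset B$ and changing variables, we obtain
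\[
\int\varphi\,d\pi_v\ge 2^{-n}e^{-1}\int\varphi\Big(\frac{\xi+p}2\Big)\,d\pi_v(\xi).
\]
The values of $u$ at $\frac{\xi+x}2$ and $\frac{\xi+a}2$ differ by at least $\delta/(2\ve)$. Thus $\varphi\ge\delta^2/(16\ve^2)$ at one of these two points. Adding the inequalities for $p=a$ and $p=x$ and using \eqref{eq:mono} gives
\begin{equation}\label{eq:gain}
\la m_\ve(v')-m_\ve(v),v'-v\ra\ge c_n\,\delta^2/\ve,\qquad c_n:=2^{-n-6}e^{-1}.
\end{equation}

Now put $\ve_k:=2^{-k}M$, $\kappa:=1/\beta-1>0$, and
\[
W(v):=v+\sum_{k\ge0}\ve_k^\kappa\, m_{\ve_k}(v).
\]
The series converges uniformly, so $W$ is continuous. Expanding the square gives
\begin{equation}\label{eq:square}
\|W(v')-W(v)\|^2\ge\|v'-v\|^2+2\sum_{k\ge0}\ve_k^\kappa\la m_{\ve_k}(v')-m_{\ve_k}(v),v'-v\ra .
\end{equation}
All terms are nonnegative by \eqref{eq:mono}, so $W$ is injective.

The asserted inequality needs proof only when $\delta>0$. In that case choose $k$ with $\ve_k/2<D_v(x)\le\ve_k$ and put $\rho:=\delta/\sqrt{D_v(x)}$. Then $\rho^2\le D_v(x)\le\ve_k$ and $\rho^2\le2\delta^2/\ve_k$. By \eqref{eq:gain} and \eqref{eq:square},
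\[
\|W(v')-W(v)\|^2\ge c_n\rho^{2\kappa+2}=c_n\rho^{2/\beta}.\qedhere
\]
\end{proof}

The second lemma is a one-sided snowflake embedding, in the tradition of the von Koch curve and Assouad \cite{A83}. We need the target dimension to be exactly $2n+1$, so we give a construction.

\begin{Lemma}[Folding $\R^n$ into $\R^{2n+1}$]\label{lem:fold}
There are $\alpha\in(0,\frac12)$, $c>0$ and a continuous map $\Gamma:\R^n\to\R^{2n+1}$ such that
\[
\|\Gamma(w)-\Gamma(w')\|\ge c\min\{\|w-w'\|,1\}^\alpha\quad\text{for all } w,w'\in\R^n.
\]
\end{Lemma}

\begin{proof}
{\bf Step 1: one fold.} Let $P\ge2$ and $H:=2P-\pi$. Join consecutive segments $\{4i\}\times[-H,H]$, $i\in\mathbb Z$, alternately above and below by semicircles of radius $2$. Parametrize the resulting $C^1$ curve by arclength as $\chi(\xi)$, with $\chi(4Pi)=(4i,0)$. Let $\nu$ be a continuous unit normal and put $\Psi(\xi,\zeta):=\chi(\xi)+\zeta\nu(\xi)$.

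The map $\Psi$ is a homeomorphism from $\R\times(-2,2)$ onto the open $2$-neighborhood of the curve, which is a union of nonoverlapping rectangles and half annuli. On the rectangles it is an isometry. On the half annuli its derivative has singular values $1$ and $1\pm\zeta/2$. Hence $\Psi$ is $2$-Lipschitz, and $\Psi^{-1}$ is $4$-Lipschitz along any segment that stays within $3/2$ of the curve. For $p,p'\in\R\times[-1,1]$, the segment $[\Psi(p),\Psi(p')]$ has this property if its length is at most $1/2$. Therefore
\begin{equation}\label{eq:fold}
\tfrac14\min\{\|p-p'\|,1\}\le\|\Psi(p)-\Psi(p')\|\le2\|p-p'\|
\end{equation}
on this strip. There we also have $|\Psi_1(\xi,\zeta)-\xi/P|\le5$ and $|\Psi_2|\le H+3\le2P$.

For $T\ge1$, the rescaled fold $T\Psi(\cdot/T)$ maps $\R\times[-T,T]$ into $\R\times[-2PT,2PT]$ and divides the first coordinate by $P$, up to a bounded error. It satisfies \eqref{eq:fold}, and it still does after being extended by the identity in further coordinates.

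{\bf Step 2: folding a slab into itself.} The slab $\Sigma:=\R^n\times[-1,1]^{n+1}$ has $n$ unbounded and $n+1$ bounded coordinates. For each of the $q:=n(n+1)$ pairs consisting of one coordinate of each kind, apply a fold, with $T$ the current half-width of the bounded coordinate. In the end every half-width is $(2P)^n$, and every unbounded coordinate has been divided by $P^{n+1}$, up to a bounded error. Dividing the composition by $(2P)^n$ gives a map $\Theta:\Sigma\to\Sigma$. With $\lambda:=4^q(2P)^n$ and $\Lambda:=2^nP^{2n+1}$, it satisfies
\begin{gather}
\lambda^{-1}\min\{\|p-p'\|,1\}\le\|\Theta(p)-\Theta(p')\|\le2^q(2P)^{-n}\|p-p'\|,\label{eq:Theta}\\
\sup_{(\xi,\zeta)\in\Sigma}\|\Theta(\xi,\zeta)-(\xi/\Lambda,0)\|<\infty.\notag
\end{gather}
Fix $P$ so large that $2^q(2P)^{-n}<1$ and $\lambda^2<\Lambda$. Then $\alpha:=\log\lambda/\log\Lambda\in(0,\frac12)$.

{\bf Step 3: iteration.} The continuous maps $\Gamma:\R^n\to\Sigma$ with $\sup_w\|\Gamma(w)-(w,0)\|<\infty$ form a complete space under the uniform distance. The operator $\Gamma\mapsto\Theta(\Gamma(\Lambda\,\cdot))$ is a contraction of this space. Let $\Gamma$ be its fixed point and put $b_0:=\sup_w\|\Gamma(w)-(w,0)\|$.

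Given $w\ne w'$, put $r:=\min\{\|w-w'\|,1\}$ and take the least $j\ge0$ with $\Lambda^jr\ge2b_0+1$. Then $\|\Gamma(\Lambda^jw)-\Gamma(\Lambda^jw')\|\ge1$. Since $\Gamma(w)=\Theta^j(\Gamma(\Lambda^jw))$, \eqref{eq:Theta} yields
\[
\|\Gamma(w)-\Gamma(w')\|\ge\lambda^{-j}=\Lambda^{-j\alpha}\ge\Big(\frac r{\Lambda(2b_0+1)}\Big)^\alpha.\qedhere
\]
\end{proof}

The last lemma is a convex extension result of Whitney type; compare \cite{AM17}, where values and gradients are prescribed.

\begin{Lemma}[Convex functions with prescribed contact sets]\label{lem:ext}
Let $\ell_\tau$ be affine functions on $\YY$, with gradients $y_\tau$, that depend continuously on $\tau$ in a compact metric space. Let $F_\tau$ be nonempty compact convex subsets of a fixed bounded set. Suppose that for some $c>0$,
\begin{equation}\label{eq:compat}
\ell_\tau(z)-\ell_{\tau'}(z)\ge c\,d(z;F_{\tau'})^2\quad\text{for all }\tau,\tau'\text{ and } z\in F_\tau.
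\end{equation}
Then there is a convex $g:\YY\to\R$ such that, for every $\tau$,
\begin{equation}\label{eq:contact}
g=\ell_\tau\ \text{ on } F_\tau\qquad\text{and}\qquad g\ge\ell_\tau+\tfrac c3\,d(\cdot\,;F_\tau)^2\ \text{ on }\YY.
\end{equation}
In particular, $\partial g^*(y_\tau)=F_\tau$. If the sets $F_\tau$ are pairwise disjoint, $g$ can be chosen with quadratic growth everywhere.
\end{Lemma}

\begin{proof}
By \eqref{eq:compat}, $F_\tau$ is continuous in $\tau$ for the Hausdorff distance. We may thus define the finite convex functions
\[
g_i(z):=\max_\tau\Big\{\ell_\tau(z)+\frac{ic}3\,d(z;F_\tau)^2\Big\},\qquad i=1,2.
\]
By \eqref{eq:compat}, both equal $\ell_\tau$ on $F_\tau$. Hence every convex function between $g_1$ and $g_2$ satisfies \eqref{eq:contact}.

Let $z_0\notin E:=\bigcup_\tau F_\tau$. Then $\delta:=\frac12(g_2(z_0)-g_1(z_0))>0$. Let $\ell$ be an affine function supporting $g_2$ at $z_0$. As $g_2$ grows at least quadratically at infinity, the function $q:=\ell-\delta+\ve\|\cdot-z_0\|^2$ lies below $g_2$ for small $\ve>0$. Also $q(z_0)>g_1(z_0)$. Choose a sequence of such functions $q_k$ so that the open sets $\{q_k>g_1\}$ cover $\YY\setminus E$, and put
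\[
g:=\sum_{k\ge1}2^{-k}\max\{g_1,q_k\}.
\]
Then $g$ is convex and $g_1\le g\le g_2$. Near any point outside $E$, one summand is strongly convex. So $g$ has quadratic growth at such a point for every subgradient.

Finally, suppose that the sets $F_\tau$ are disjoint and that $z\in F_\tau$. By \eqref{eq:compat}, $\tau$ is the only maximizer in the definition of $g_2(z)$. The subdifferential of a maximum of a compact continuous family of finite convex functions is the convex hull of the active subdifferentials \cite[Theorem~VI.4.4.2]{HL93}. Thus $\partial g_2(z)=\{y_\tau\}$. Since $g\le g_2$ with equality at $z$, also $\partial g(z)=\{y_\tau\}$. Quadratic growth for this subgradient follows from \eqref{eq:contact}.
\end{proof}

\begin{Theorem}[Growth representation in dimension $3n+2$]\label{thm:main}
Let $h:\R^n\to\R$ be convex and let $\Omega$ be an open ball. Put $\YY:=\R^n\times\R^{2n+2}$ and $Kx:=(x,0)$. There is a convex function $g:\YY\to\R$ with $g\circ K=h$ on $\Omega$ and with the following properties.
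\begin{itemize}
\item[\bf(i)] For all $a\in\Omega$ and $v\in\partial h(a)$, there is $y_v\in\partial g(Ka)$ with $K^*y_v=v$ such that $g$ has quadratic growth at $Ka$ for $y_v$.
\item[\bf(ii)] These multipliers satisfy $K^{-1}\big(T_{\partial g^*(y_v)}(Ka)\big)=\mathcal C_h(a|v)$.
\item[\bf(iii)] If $h$ is differentiable, then $g$ has quadratic growth everywhere.
\end{itemize}
\end{Theorem}

\begin{proof}
Let $B$ be the closure of $\Omega$, with $V$ and $M$ as above. Take $\Gamma$ and $\alpha$ from Lemma~\ref{lem:fold}, and take $W$ from Lemma~\ref{lem:W} with $\beta=2\alpha<1$. Choose $\ve>0$ so that $t_v:=\ve\Gamma(W(v))$ has norm at most $1$ for all $v\in V$. The unit vectors
\[
\gamma_v:=\Big(t_v,\sqrt{1-\|t_v\|^2}\Big)\in\R^{2n+2}
\]
depend continuously and injectively on $v$. As $W(V)$ is bounded, $\|W(v)-W(v')\|^\beta$ is at most a constant multiple of $\|\gamma_v-\gamma_{v'}\|^2$. Hence there is $A>0$ with
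\begin{equation}\label{eq:key}
D_v(x)-D_{v'}(x)\le\frac A4\|\gamma_v-\gamma_{v'}\|^2\sqrt{D_v(x)}\quad\text{for all } v,v'\in V,\ x\in B.
\end{equation}
Put $R:=A\sqrt M$, $y_v:=(v,\gamma_v)$, and
\begin{gather*}
\ell_v(x,s):=\la v,x\ra-h^*(v)+\la\gamma_v,s\ra,\\
E_v:=\big\{(x,\sigma\gamma_v)\,\big|\ x\in B,\ A\sqrt{D_v(x)}\le\sigma\le R\big\},\qquad F_v:=\conv E_v.
\end{gather*}

Let us verify \eqref{eq:compat}. Take $z=(x,\sigma\gamma_v)\in E_v$ and write $\Delta:=D_{v'}(x)-D_v(x)$. By \eqref{eq:key}, $(-\Delta)_+\le\frac\sigma4\|\gamma_v-\gamma_{v'}\|^2$, so
\[
\ell_v(z)-\ell_{v'}(z)=\Delta+\frac\sigma2\|\gamma_v-\gamma_{v'}\|^2\ge\Delta_++\frac\sigma4\|\gamma_v-\gamma_{v'}\|^2.
\]
With $\sigma':=\max\{\sigma,A\sqrt{D_{v'}(x)}\}$, the point $(x,\sigma'\gamma_{v'})$ lies in $E_{v'}$, and $0\le\sigma'-\sigma\le A\sqrt{\Delta_+}$. Therefore
\[
d(z;F_{v'})^2\le2R\sigma\|\gamma_v-\gamma_{v'}\|^2+2A^2\Delta_+\le\max\{8R,2A^2\}\,\big(\ell_v(z)-\ell_{v'}(z)\big).
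\]
The first expression is convex in $z$ and the last is affine, so the inequality between them extends to $F_v$. This proves \eqref{eq:compat}. Let $g$ be given by Lemma~\ref{lem:ext}.

If $a\in B$ and $v\in\partial h(a)$, then $(a,0)\in F_v$. Thus $g(Ka)=\ell_v(a,0)=h(a)$, and {\bf(i)} follows from \eqref{eq:contact}.

For {\bf(ii)}, one inclusion is Proposition~\ref{prop:cone}. For the other, let $p\in\mathcal Q_h(a|v)$. Since $D_v(a+t(x-a))\le tD_v(x)$ for $t\in[0,1]$, the inequality $\la p,x-a\ra\le\kappa\sqrt{D_v(x)}$ holds on all of $B$ after $\kappa$ is increased. The affine function
\[
(x,s)\mapsto\la p,x-a\ra-\frac\kappa A\la\gamma_v,s\ra
\]
is then nonpositive on $E_v$, hence on $F_v$, and it vanishes at $(a,0)$. So $(w,0)\in T_{F_v}(a,0)$ implies $\la p,w\ra\le0$.

For {\bf(iii)}, it suffices to show that the sets $F_v$ are disjoint. Suppose that $(x,s)\in F_v\cap F_{v'}$ with $v\ne v'$. Then $s$ is a nonnegative multiple of two distinct unit vectors, so $s=0$. A point $(x,0)$ of $F_v$ is a convex combination of points of $E_v$ with $\sigma=0$, which gives $D_v(x)=0$. Likewise $D_{v'}(x)=0$. Hence $v=\nabla h(x)=v'$, a contradiction.
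\end{proof}

\section{Lower bounds for growth representations}

Fix a measurable set $U\subset\R$ such that both $U$ and its complement meet every open interval in positive measure. Define
\begin{equation}\label{eq:h0}
\theta(\xi):=\int_0^\xi\!\!\int_0^\zeta\mathbf 1_U(r)\,dr\,d\zeta,\qquad h_0(x):=\sum_{i=1}^n\theta(x_i).
\end{equation}
The derivative $\theta'$ is strictly increasing and $1$-Lipschitz. So $h_0$ is strictly convex, and $\nabla h_0$ is a $1$-Lipschitz open mapping. The set
\[
Z:=\bigcap_{k\ge1}\ \bigcup_{0<r<1/k}\big\{\xi\,\big|\ \theta'(\xi+r)-\theta'(\xi-r)<r/k\big\}
\]
contains the density points of $\R\setminus U$, so it is a dense $G_\delta$ set. Let $a\in Z^n$ and $v=\nabla h_0(a)$. For each coordinate vector $e_i$,
\[
D_v(a\pm re_i)\le r\big(\theta'(a_i+r)-\theta'(a_i-r)\big),
\]
which is $o(r^2)$ along a sequence $r\downarrow0$. Consequently,
\begin{equation}\label{eq:flat}
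\mathcal Q_{h_0}(a|v)=\{0\}\quad\text{and}\quad\mathcal C_{h_0}(a|v)=\R^n\qquad\text{for all } a\in Z^n.
\end{equation}
Flatness on a residual set is a known feature of typical convex surfaces \cite{Z80}.

We need a borderline case of Sard's theorem, which is essentially contained in the work of Bates \cite{B93}. Lemma~\ref{lem:fold} shows that it fails with one more dimension, in the manner of Whitney's example \cite{W35}.

\begin{Lemma}[A Sard-type lemma]\label{lem:sard}
Let $G\subset\R^{2n}$ be compact, and let $f:G\to\R^n$ satisfy $\|f(p)-f(p')\|\le C\|p-p'\|^2$ for all $p,p'\in G$. Then $f(G)$ has Lebesgue measure zero.
\end{Lemma}

\begin{proof}
A subset of $G$ of diameter $r$ has an image of outer measure $O(r^{2n})$. Thus $f$ maps null sets to null sets.

Fix an integer $N\ge1$ and a density point $p$ of $G$. For all small $r$, every point of the closed ball $B_r(p)$ is within $r/N$ of $G$. Any $p'\in G\cap B_r(p)$ can then be reached from $p$ in $N$ steps of length at most $3r/N$ through points of $G$. Hence $\|f(p')-f(p)\|\le9Cr^2/N$, and $f(G\cap B_r(p))$ has measure at most $C'N^{-n}r^{2n}$, where $C'$ depends only on $C$ and $n$.

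By Vitali's covering theorem, disjoint balls of this kind, with radii at most $1$, cover almost all of $G$. Their total volume is bounded independently of $N$. So $f(G)$ has measure $O(N^{-n})$ for every $N$.
\end{proof}

The next proof slices the contact sets transversally and applies Minty's change of variables. Both devices are standard in the study of singular sets of monotone maps; see \cite{AA99}.

\begin{Theorem}[Optimality of the dimension $3n+2$]\label{thm:lower}
Every growth representation of the function $h_0$ in \eqref{eq:h0}, on any open ball $\Omega$, has $\dim\YY\ge3n+2$.
\end{Theorem}

\begin{proof}
Since $h_0$ is strictly convex, $K$ is injective. Quadratic growth is invariant under linear changes of coordinates, so we may assume that $\YY=\R^n\times\R^m$ and $Kx=(x,0)$.

For $a\in Z^n\cap\Omega$, choose a multiplier $y_a=(\nabla h_0(a),\eta_a)$ as in Definition~\ref{def:rep}. Put $F_a:=\partial g^*(y_a)$, and let $L_a$ be the linear span of $F_a-Ka$. By Proposition~\ref{prop:cone} and \eqref{eq:flat}, $\Img K\subset L_a$. By strict convexity, $F_a\cap\Img K=\{Ka\}$. If $L_a$ were equal to $\Img K$, we would get $F_a=\{Ka\}$ and $L_a=\{0\}$, which is impossible. Thus $L_a$ contains a vector $(0,e)$ with $e_i\ne0$ for some $i\in\{1,\dots,m\}$.

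Start from a point of $\ri F_a$ and move slightly along $\Img K$ and $(0,e)$. This gives a point $(\xi,s_a)\in\ri F_a$ with $\xi\in\mathbb Q^n$ and $(s_a)_i\in\mathbb Q$. Choose an integer $j\ge1$ such that
\[
\|s_a+\eta_a\|\le j\qquad\text{and}\qquad(\xi+u,s_a)\in F_a\ \text{ whenever }\|u\|\le1/j.
\]
There are only countably many labels $(\xi,i,(s_a)_i,j)$, and $Z^n\cap\Omega$ is not meager. So one label is shared by a set $X$ of points whose closure contains an open ball $\Omega'$.

Let $\Pi:\R^m\to\R^{m-1}$ delete the $i$th coordinate, and put $p_a:=\Pi(s_a+\eta_a)$. For $a,a'\in X$ and $\|u\|\le1/j$, monotonicity of $\partial g$ at the points $(\xi+u,s_a)$ and $(\xi,s_{a'})$ gives
\[
\la\nabla h_0(a)-\nabla h_0(a'),u\ra+\la\eta_a-\eta_{a'},s_a-s_{a'}\ra\ge0.
\]
Minimize over $u$ and recall that $s_a$ and $s_{a'}$ have the same $i$th coordinate. We obtain
\[
\frac1j\|\nabla h_0(a)-\nabla h_0(a')\|\le\la\Pi(\eta_a-\eta_{a'}),\Pi(s_a-s_{a'})\ra\le\frac14\|p_a-p_{a'}\|^2.
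\]
Hence $f(p_a):=\nabla h_0(a)$ is well defined. It extends, with the same estimate, to the compact closure $G\subset\R^{m-1}$ of $\{p_a\,|\ a\in X\}$. The compact set $f(G)$ contains $\nabla h_0(X)$, so it contains the open set $\nabla h_0(\Omega')$. If $m-1\le2n$, this contradicts Lemma~\ref{lem:sard}. Therefore $m\ge2n+2$.
\end{proof}

The conjugate $h_0^*$ is strongly convex, so $h_0$ already satisfies the dual half of primal-dual quadratic growth. Theorem~\ref{thm:main} supplies the primal half. No representation has both.

\begin{Theorem}[Nonexistence of primal-dual representations]\label{thm:pd}
The function $h_0$ has no primal-dual growth representation on any open ball, whatever the dimension of $\YY$.
\end{Theorem}

\begin{proof}
Suppose that one exists on $\Omega$. For each $a\in\Omega$ choose a multiplier $y_a$ with primal-dual quadratic growth, and put $F_a:=\partial g^*(y_a)$. By \eqref{eq:QG} for $g$ and \eqref{eq:MS} for $g^*$, there is an integer $j\ge1$, depending on $a$, such that
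\begin{align}
d(Kx;F_a)&\le j\sqrt{D_{\nabla h_0(a)}(x)}&&\text{if } x\in\Omega,\ \|x-a\|\le1/j,\label{eq:p}\\
d(y;\partial g(Ka))&\le j\|x-a\|&&\text{if } y\in\partial g(Kx),\ \|y-y_a\|\le1/j.\label{eq:d}
\end{align}
Split $\Omega$ into countably many classes, in each of which $j$ is constant and the pairs $(a,y_a)$ are within $1/j$ of one another. By Baire's theorem, the closure of some class $X$ contains an open ball $\Omega'\subset\Omega$.

Let $a,a'\in X$ and $x\in\Omega'$. By \eqref{eq:d} at $a'$, there is $y'\in\partial g(Ka')$ with $\|y'-y_a\|\le j\|a'-a\|$. Necessarily $K^*y'=\nabla h_0(a')$. Let $z$ be the projection of $Kx$ onto $F_a$. Monotonicity gives $\la y'-y_a,z-Ka'\ra\le0$. Together with \eqref{eq:p}, this yields
\[
\la\nabla h_0(a')-\nabla h_0(a),x-a'\ra\le\la y'-y_a,Kx-z\ra\le j^2\|a'-a\|\sqrt{D_{\nabla h_0(a)}(x)}.
\]
By continuity, the inequality between the outer terms holds for all $a,a',x\in\Omega'$.

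If all coordinates of $a$ are density points of $U$, the derivative of $\nabla h_0$ at $a$ is the identity. Taking $a'=a+t(x-a)$, dividing by $t$ and letting $t\downarrow0$, we get
\[
\|x-a\|\le j^2\sqrt{D_{\nabla h_0(a)}(x)}\quad\text{for all } x\in\Omega'.
\]
Such points $a$ are dense, so this holds for every $a\in\Omega'$. It contradicts \eqref{eq:flat}.
\end{proof}

\section{Consequences for isolated calmness}

We return to problem \eqref{eq:P} and determine how much can be gained by changing the pair $(g,K)$.

\begin{Corollary}[The best form of the tangent cone test]\label{cor:reach}
Let $h:\R^n\to\R$ be convex, $\ox\in S(\bar b,\bar\mu)$, and $\ov=-\Phi^*(\Phi\ox-\bar b)/\bar\mu$. The following are equivalent, and they imply that $S$ is isolated calm at $(\bar b,\bar\mu)$ for $\ox$.
\begin{itemize}
\item[\bf(i)] Condition \eqref{eq:S} holds for some pair $(g,K)$ with $g\circ K=h$ near $\ox$ and some multiplier $\oy$ for which $g$ has quadratic growth at $K\ox$.
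\item[\bf(ii)] $\Ker\Phi\cap\mathcal C_h(\ox|\ov)=\{0\}$.
\end{itemize}
Given an open ball $\Omega$, a single pair $(g,K)$ with $\dim\YY=3n+2$ serves in {\bf(i)} for all $\Phi$, $\bar b$, $\bar\mu$ and $\ox\in\Omega$ that satisfy {\bf(ii)}.
\end{Corollary}

\begin{proof}
Proposition~\ref{prop:cone} shows that {\bf(i)} implies {\bf(ii)}. Theorem~\ref{thm:main} gives the converse and the last assertion. The function $g$ from that theorem is finite, so the sufficiency of \eqref{eq:S} from \cite[Theorem~4.3]{NP26} applies to $g\circ K$. By convexity, the problems regularized by $g\circ K$ and by $h$ have the same solutions in $\Omega$.
\end{proof}

For $K$ equal to the identity and $g$ with quadratic growth, the test characterizes strong solutions \cite{FNP23}, \cite[Corollary~4.4]{NP26}. In general, even its best form does not.

\begin{Example}[A strong solution that no representation certifies]\label{ex:strong}
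The function $\tilde\theta(\xi):=\xi^2/2-\theta(\xi)$ arises from $\R\setminus U$ as $\theta$ does from $U$. Let $\tilde Z$ be the corresponding dense $G_\delta$ set. After translating $U$, we may assume that $0\in Z\cap\tilde Z$. Take
\[
h(x):=\theta(x_1)+\tilde\theta(x_2),\qquad\Phi x:=x_1-x_2,\qquad\bar b:=0,\qquad\bar\mu:=\tfrac14.
\]
Since $\theta(x_1)-\theta(x_2)\ge\theta'(x_2)(x_1-x_2)\ge-|x_2||\Phi x|$, the objective is at least
\[
2|\Phi x|^2+\tfrac12x_2^2-|x_2||\Phi x|\ge|\Phi x|^2+\tfrac14x_2^2.
\]
Thus $\ox=0$ is a strong solution, and $S$ is isolated calm there by \cite[Theorem~4.1]{NP26}. The argument for \eqref{eq:flat} gives $\mathcal C_h(0|0)=\R^2$, so both conditions of Corollary~\ref{cor:reach} fail.
\end{Example}

One might try the weaker condition \eqref{eq:N} instead. It coincides with \eqref{eq:S} when $K$ is onto. As soon as $\Img K$ is a hyperplane, it can hold on an open set of data at no point of which $S$ is isolated calm.

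\begin{Example}[The necessary condition is not generically sufficient]\label{ex:nowhere}
Let $\phi:[-1,1]\to[0,1]$ be continuous with unbounded difference quotients at every point, for instance a rescaled Weierstrass function. For $r\in[0,1]$ put
\[
\omega(r):=\int_0^r\min\Big\{1,\ \inf\big\{|u-u'|\ \big|\ |\phi(u)-\phi(u')|\ge t\big\}\Big\}\,dt.
\]
The integrand is nondecreasing, and it is positive for $t>0$ by uniform continuity. So $\omega$ is convex and strictly increasing, $0\le\omega\le1$, and $\omega(|\phi(u)-\phi(u')|)\le|u-u'|$. The function
\[
\psi_u(\xi):=\max_{|u'|\le1}\big\{\omega(|\xi-\phi(u')|)-|u-u'|\big\},\qquad|u|\le1,\ \xi\in[0,1],
\]
is convex in $\xi$ and $1$-Lipschitz in $u$. It takes values in $[0,1]$ and vanishes exactly at $\xi=\phi(u)$. On $\R^3$ define
\[
\ell_u(z):=uz_1-\tfrac12u^2,\qquad F_u:=\{(u,\xi,\sigma)\,|\ 0\le\xi\le1,\ \psi_u(\xi)\le\sigma\le1\}.
\]
These sets are disjoint. For $z\in F_u$ we have $\ell_u(z)-\ell_{u'}(z)=\frac12|u-u'|^2$ and $d(z;F_{u'})^2\le2|u-u'|^2$. Lemma~\ref{lem:ext} gives a function $g_0$ with quadratic growth everywhere and with $\partial g_0^*(y_u)=F_u$, where $y_u=(u,0,0)$.

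Let $g$ be the Moreau envelope of $g_0$, so that $g^*=g_0^*+\frac12\|\cdot\|^2$. Then $\nabla g$ is Lipschitz and $g^*$ is strongly convex. Fix $\bar z$, and for $z$ near $\bar z$ write $y=\nabla g(z)$ and $\oy=\nabla g(\bar z)$. Since $y\in\partial g_0(z-y)$, \eqref{eq:MS} for $g_0$ gives
\[
d(z;\partial g^*(\oy))\le d(z-y;\partial g_0^*(\oy))+\|y-\oy\|\le(\kappa+1)\|y-\oy\|.
\]
Hence $g$ has primal-dual quadratic growth everywhere.

Take $Kx:=(x_1,x_2,0)$ and $\Phi x:=x_1$. For $|b|<2+\mu$, put $u:=b/(2+\mu)$ and $x:=(2u,\phi(u))$. The set $\partial g^*(y_u)=F_u+y_u$ meets $\Img K$ exactly at $Kx$, and $K^*y_u=-\Phi^*(\Phi x-b)/\mu$. So $x$ is a solution and \eqref{eq:N} holds. Any solution $x'$ has $\Phi x'=\Phi x$ and $g(Kx')=g(Kx)$, which forces $Kx'\in\partial g^*(y_u)$ and $x'=x$. Therefore
\[
S(b,\mu)=\Big\{\Big(\frac{2b}{2+\mu},\ \phi\Big(\frac b{2+\mu}\Big)\Big)\Big\}\quad\text{whenever }\mu>0,\ |b|<2+\mu.
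\]
This mapping is isolated calm at none of these parameters.
\end{Example}

\section{Conclusion}

Every finite convex function on $\R^n$ has a growth representation on any ball, and $3n+2$ is the least dimension that works for all of them. No dimension works for all of them under primal-dual quadratic growth. By changing the representation, the test of \cite{NP26} can be improved exactly as far as the condition $\Ker\Phi\cap\mathcal C_h(\ox|\ov)=\{0\}$.

For nondifferentiable $h$ we obtain quadratic growth for one multiplier per subgradient, which is all that the test requires. We do not know whether quadratic growth everywhere can always be achieved in that case. It also remains to characterize the functions that have a primal-dual representation.

\end{document}
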